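# A short proof of the approximation scheme for a last-minute offer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of choosing which customers receive a last-minute offer for a single item. Customers accept independently, and the item goes to a uniformly random respondent. Cominetti, Correa, Rothvoß and San Martín gave a polynomial time approximation scheme for this problem, with guarantee $1+O(\sqrt\varepsilon)$. We give a short, self-contained proof that their algorithm attains at least a fraction $1-4\varepsilon$ of the optimal revenue for every $\varepsilon\in(0,\frac14]$. The proof uses no auxiliary instance, no rounding of the data and no structural property of optimal solutions. The same tools show that, for a single item, the best threshold strategy attains at least $4/5$ of the optimal revenue, improving their bound of $2/3$.

**Keywords:** last-minute offer, approximation scheme, threshold strategies.

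## 1 Introduction

In this note we study a seller who has one perishable item and time for only one round of offers. Each customer has a known value and accepts with a known probability, independently of the others. The first to accept gets the item, and all orders of reply are equally likely. The seller must choose whom to contact so as to maximize the expected value of the buyer.

Think of a dispatcher who broadcasts a ride request to several drivers. A longer list makes an answer more likely, but it also gives a distant driver the chance to answer before a nearby one. A natural policy is a *threshold strategy*, which contacts the $k$ most valuable customers for some $k$.

The problem was introduced by Cominetti, Correa, Rothvoß and San Martín [2]. They showed that threshold strategies can be suboptimal, and that for a single item they attain $2/3$ of the optimum. Their main theorem [2, Theorem 10] is a polynomial time approximation scheme (PTAS) for the single item case. It enumerates the customers with large acceptance probability and applies a threshold to the rest. The analysis splits each remaining customer into many clones, controls the event that two clones accept together, and transfers the solution among three instances with the help of a continuity argument.

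More recently, Ekbatani et al. [5] proved that the single item problem is NP-hard and gave a different PTAS. They show that an optimal set contains every customer above a certain marginal-value threshold and nobody below one third of it. They then divide the intermediate band into buckets and keep the likeliest customers in each. A modification of their method is an efficient PTAS, so its running time depends on the accuracy more favorably than that of the scheme studied here.

Our purpose is a simpler proof. We analyze the algorithm of [2] directly and reduce its error from $O(\sqrt\varepsilon)$ to $O(\varepsilon)$. The key is to replace the unlikely customers of a given set by a threshold set with *slightly less* total probability. This slack makes the new set at most marginally more competitive at every instant, by the one-line inequality (5) below. That inequality takes the place of the clones and auxiliary instances of [2]. Since it applies to any set, the analysis of optimal solutions in [5] is not needed either.

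Several ingredients are borrowed. The algorithm and the idea of truncating a strategy come from [2]; our Lemma 2 is a variant of their Lemma 6, proved here afresh. The integral formula (1) is classical [1] and is used for this objective in [5]. Lemma 1 is the usual argument for the greedy solution of a fractional knapsack [3]. Comparing products with exponentials is the standard Poisson approximation, of which the clones in [2] are a discrete form. No outside result is needed in the proofs.

Section §2 sets up the problem, and §3 proves the main theorem. In §4, which is independent of §3, we obtain the bound of $4/5$ for threshold strategies. We close with some remarks in §5.

## 2 Problem formulation

Let $C=\{1,\dots,n\}$ be the set of clients, with values $v_1\ge\dots\ge v_n\ge0$ and acceptance probabilities $p_i\in[0,1]$. A *strategy* is a set $A\subseteq C$. Let $\pi_i(A)$ be the probability that client $i$ gets the item, so that $\pi_i(A)=0$ for $i\notin A$. The expected revenue and the optimal value are
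$$V_A=\sum_{i\in C}v_i\,\pi_i(A),\qquad V^*=\max_{A\subseteq C}V_A .$$
We write $[k]=\{1,\dots,k\}$ and
$$p(A)=\sum_{j\in A}p_j,\qquad G_A(t)=\prod_{j\in A}(1-tp_j)\quad\text{for } t\in[0,1].$$
If replies arrive at independent uniform times in $[0,1]$, then $G_A(t)$ is the probability that nobody in $A$ has accepted by time $t$.

Let $i\in A$, and let $S_i$ count the other clients of $A$ who accept. Since $\frac1{1+S_i}=\int_0^1(1-t)^{S_i}dt$, independence gives
$$\pi_i(A)=p_i\,\mathbb E\Big[\frac1{1+S_i}\Big]=p_i\int_0^1G_{A\setminus\{i\}}(t)\,dt. \tag{1}$$
Expanding these polynomials computes $V_A$ in $O(n^3)$ arithmetic operations, on numbers of polynomial size when the data are rational. Also, the item is sold unless everybody declines, so
$$\sum_{i\in C}\pi_i(A)=1-G_A(1). \tag{2}$$

The order of the values enters only through the following observation.

**Lemma 1** *Let $k\in C$. Suppose that $d_i\ge0$ for $i<k$, that $d_i\le0$ for $i>k$, and that $\sum_id_i\ge0$. Then $\sum_iv_id_i\ge0$.*

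*Proof.* We have $\sum_iv_id_i=\sum_i(v_i-v_k)d_i+v_k\sum_id_i$, and every term on the right is nonnegative. $\square$

## 3 A PTAS for the single item case

Fix $\varepsilon\in(0,\frac14]$ and let $K=\lfloor\frac1\varepsilon\ln\frac1\varepsilon\rfloor$. Call client $i$ *small* if $p_i\le\varepsilon$ and *large* otherwise. Let $T_k$ be the set of small clients in $[k]$, with $T_0=\emptyset$.

> **ALGORITHM — PTAS** (from [2])
> **for all** sets $L$ of at most $K$ large clients **and all** $k=1,\dots,n$, compute $V_{L\cup T_k}$
> return the best of these strategies.

The version in [2] also allows small clients in $L$. This only adds candidates, so our guarantee holds for that version too. There are $O(n^{K+1})$ candidates, and hence the algorithm uses $O(n^{K+4})$ arithmetic operations.

We turn an arbitrary strategy into a candidate in two steps. First we limit the number of large clients, and then we replace the small clients by some $T_k$.

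### 3.1 Restricting the strategy

**Lemma 2** *Every strategy $B$ has a subset $A$ with at most $K$ large clients such that $V_A\ge\frac{1-2\varepsilon}{1-\varepsilon}V_B$.*

*Proof.* If $B$ has at most $K$ large clients, take $A=B$. Otherwise let $k$ be the $K$-th large client of $B$ and take $A=B\cap[k]$. Then
$$q:=G_A(1)\le(1-\varepsilon)^K\le\frac{e^{-\varepsilon(K+1)}}{1-\varepsilon}\le\frac{\varepsilon}{1-\varepsilon}.$$
Put $d_i=\pi_i(A)-(1-q)\pi_i(B)$. By (1), removing competitors cannot hurt a client, so $d_i\ge0$ for $i\le k$. Clearly $d_i\le0$ for $i>k$, and $\sum_id_i\ge0$ by (2). Lemma 1 gives $V_A\ge(1-q)V_B$. $\square$

### 3.2 Replacing the small clients

We use the elementary bounds
$$e^{-x/(1-\varepsilon)}\le1-x\le e^{-x}\qquad\text{for }0\le x\le\varepsilon, \tag{3}$$
the first of which follows from $\frac1{1-x}=1+\frac x{1-x}\le e^{x/(1-\varepsilon)}$.

**Lemma 3** *Let $A=L\cup M$, where the clients in $L$ are large and those in $M$ are small. Then $V_{L\cup T_k}\ge(1-\varepsilon)^3V_A$ for some $k\in C$.*

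*Proof.* Let $k\ge1$ be the first index with $p(T_k)\ge(1-\varepsilon)p(M)$, which exists because $M\subseteq T_n$. Write $T=T_k$ and $A'=L\cup T$. Lemma 1 applied to $d_i=p_i\big(\mathbf 1_{\{i\in T\}}-(1-\varepsilon)\mathbf 1_{\{i\in M\}}\big)$ gives
$$\sum_{i\in T}v_ip_i\ge(1-\varepsilon)\sum_{i\in M}v_ip_i. \tag{4}$$
On the other hand, $p(T_{k-1})\le(1-\varepsilon)p(M)$, and $T$ adds at most one small client to $T_{k-1}$. Hence (3) yields, for all $t\in[0,1]$,
$$G_T(t)\ \ge\ (1-\varepsilon)\,e^{-t\,p(T_{k-1})/(1-\varepsilon)}\ \ge\ (1-\varepsilon)\,e^{-t\,p(M)}\ \ge\ (1-\varepsilon)\,G_M(t). \tag{5}$$
Setting $I=\int_0^1G_A(t)\,dt$, we obtain from (1) and (5)
$$\begin{aligned}
\pi_i(A')&\ge(1-\varepsilon)\,\pi_i(A)&&\text{for }i\in L,&&\text{since }G_{L\setminus\{i\}}G_T\ge(1-\varepsilon)G_{L\setminus\{i\}}G_M,\\
\pi_i(A')&\ge(1-\varepsilon)\,p_iI&&\text{for }i\in T,&&\text{since }G_{A'\setminus\{i\}}\ge G_LG_T\ge(1-\varepsilon)G_A,\\
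p_iI&\ge(1-\varepsilon)\,\pi_i(A)&&\text{for }i\in M,&&\text{since }G_A\ge(1-\varepsilon)G_{A\setminus\{i\}}.
\end{aligned}$$
By the first line, the revenue from $L$ is at least $1-\varepsilon$ times what it was. The other two lines, together with (4), give
$$\sum_{i\in T}v_i\pi_i(A')\ge(1-\varepsilon)I\sum_{i\in T}v_ip_i\ge(1-\varepsilon)^2I\sum_{i\in M}v_ip_i\ge(1-\varepsilon)^3\sum_{i\in M}v_i\pi_i(A).$$
Adding the two contributions proves the lemma. $\square$

### 3.3 Proof of approximation guarantee

**Theorem 4** *For a single item and every fixed $\varepsilon\in(0,\frac14]$, the algorithm runs in polynomial time and returns a strategy of value at least $(1-4\varepsilon)V^*$.*

*Proof.* Apply Lemma 2 to an optimal strategy, and Lemma 3 to the resulting set. We obtain one of the candidates $L\cup T_k$, and its value is at least
$$(1-\varepsilon)^2(1-2\varepsilon)V^*\ge(1-4\varepsilon)V^*.$$
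The running time was bounded above. $\square$

For $\varepsilon\le\frac18$ the output is therefore $(1+8\varepsilon)$-approximate. In particular, this proves the $1+O(\sqrt\varepsilon)$ guarantee of [2, Theorem 10].

## 4 Threshold strategies

The bound of $2/3$ in [2] is derived from a linear relaxation. Lemma 1 lets us compare a threshold strategy with the optimum directly. We choose the threshold by prescribing the probability of no sale, a device familiar from prophet inequalities (see for instance [4]).

**Proposition 5** *For a single item, $\max_{k\in C}V_{[k]}\ge\frac45V^*$.*

*Proof.* Let $A$ be optimal, and put $x=G_A(1)$ and $\bar x=\max\{x,\frac15\}$. Since $G_C(1)\le\bar x\le1$, by continuity there is a vector $y=(p_1,\dots,p_{k-1},y_k,0,\dots,0)$ with $0\le y_k\le p_k$ and $\prod_j(1-y_j)=\bar x$.

Contact the clients in $[k-1]$, and contact client $k$ at random so that he responds with probability $y_k$. The value of this randomized strategy is a convex combination of $V_{[k-1]}$ and $V_{[k]}$. Its winning probabilities $\pi_i(y)$ satisfy (1) and (2) with $y$ in place of $p$. It thus suffices to check that $d_i=\pi_i(y)-\frac45\pi_i(A)$ satisfies the hypotheses of Lemma 1.

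By (2) we have $\sum_id_i=1-\bar x-\frac45(1-x)\ge0$. Also, $d_i\le0$ for $i>k$, and $d_i\ge0$ for $i\notin A$. Now let $i<k$ belong to $A$, and set
$$u=\prod_{j\ne i}(1-y_j)=\frac{\bar x}{1-p_i}\in[\tfrac15,1].$$
Under $A$ we have $\mathbb P(S_i=0)=x/(1-p_i)\le u$, and $\frac1{1+S_i}\le\frac12$ when $S_i\ge1$. Under $y$ we use Bernoulli's inequality $1-ty_j\ge(1-y_j)^t$ for $t\in[0,1]$. Then (1) gives
$$\pi_i(A)\le p_i\,\frac{1+u}2,\qquad\pi_i(y)\ge p_i\int_0^1u^t\,dt.$$
Write $u=e^{-2s}$ with $0\le s\le\frac12\ln5$. The quotient of $\int_0^1u^tdt$ by $\frac{1+u}2$ equals $\tanh(s)/s$, read as $1$ at $s=0$. It is decreasing in $s$, because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. It is therefore at least $\frac{4}{3\ln5}>\frac45$, and so $d_i\ge0$. $\square$

## 5 Final remarks

Lemma 3 with $L=\emptyset$ shows that if all acceptance probabilities are at most $\varepsilon$, the best threshold strategy already attains $(1-\varepsilon)^3V^*$. Thus any substantial loss of threshold strategies requires clients who are fairly likely to accept. The cutoff $\frac15$ in Proposition 5 was chosen for convenience, and we have not determined the exact worst-case ratio.

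All our results concern a single item, which is what gives (1) its product form. For several items, [2] shows that threshold strategies become asymptotically optimal as the number of items grows; we do not revisit that result.

## References

[1] Chao M.T., Strawderman W.E., *Negative moments of positive random variables*, Journal of the American Statistical Association 67, 429–431 (1972).

[2] Cominetti R., Correa J.R., Rothvoß T., San Martín J., *Optimal selection of customers for a last-minute offer*, Operations Research 58, 878–888 (2010).

[3] Dantzig G.B., *Discrete-variable extremum problems*, Operations Research 5, 266–277 (1957).

[4] Ehsani S., Hajiaghayi M., Kesselheim T., Singla S., *Prophet secretary for combinatorial auctions and matroids*, Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms, 700–714 (2018).

[5] Ekbatani F., Niazadeh R., Penumatsa S., et al., *Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms*, arXiv:2603.21533 (2026).
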